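**A short proof of the geometric decrease of the frame potential**

Claude

*Autonomous unpublished manuscript*

**Abstract:**
Casazza and Fickus showed that any $M$ unit vectors in an $N$-dimensional Hilbert space admit a small perturbation which multiplies the excess of their frame potential over $M^2/N$ by at most $1-\delta^2/(2M)$. Here $\delta\geq0$ measures how far the vectors are from lying in a union of $N$ mutually orthogonal hyperplanes. We give a short proof which uses no derivatives. It moves just one vector, in which the potential is quadratic, and it allows the $M$ in this factor to be replaced by any upper frame bound. We also give a short proof for the original gradient step. Iterating either step converges geometrically to a unit norm tight frame, provided that initially $\delta^2$ exceeds twice the square root of the excess.

## 1. Introduction

Let $\mathbb{H}_N$ be a real or complex Hilbert space of dimension $N$, and let $\mathbb{S}_N^M$ be the set of all sequences $\{f_m\}_{m=1}^M$ of unit vectors in $\mathbb{H}_N$. Writing $ff^*$ for the operator $x\mapsto\langle x,f\rangle f$, the *frame operator* of such a sequence is

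$$S:=\sum_{m=1}^M f_mf_m^*.$$

The sequence is a *unit norm tight frame* when $S$ is a multiple of the identity, and an *upper frame bound* is any number $B$ with $S\leq B\mathrm{I}$. Since $S$ is positive semidefinite with trace $M$, one may always take $B=M$.

Tightness is measured by the *frame potential*:

$$\mathrm{FP}(\{f_m\}_{m=1}^M):=\sum_{m,m'=1}^M|\langle f_m,f_{m'}\rangle|^2=\mathrm{Tr}(S^2).$$

As recalled below, the excess $\varepsilon^2:=\mathrm{FP}(\{f_m\}_{m=1}^M)-M^2/N$ is nonnegative, and vanishes exactly at tight frames; we take $\varepsilon\geq0$. Following [5], let

$$\delta:=\inf\max_m\min_n|\langle f_m,e_n\rangle|, \tag{1}$$

where $\{e_n\}_{n=1}^N$ ranges over the orthonormal bases of $\mathbb{H}_N$. The main result of Casazza and Fickus [5, Theorem 5] is that for every $\{f_m\}_{m=1}^M\in\mathbb{S}_N^M$, there is some $\{\tilde f_m\}_{m=1}^M\in\mathbb{S}_N^M$, with excess $\tilde\varepsilon^2$, such that:

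$$\sum_{m=1}^M\|\tilde f_m-f_m\|^2\leq\frac{N+1}{16M}\,\varepsilon^2, \tag{2}$$

$$\tilde\varepsilon^2\leq\Bigl(1-\frac{\delta^2}{2M}\Bigr)\varepsilon^2. \tag{3}$$

Their argument moves all $M$ vectors along great circles. It imports formulas for the first two derivatives of the potential from [4], bounds the second derivative uniformly, applies Taylor's theorem, and optimizes the result. It then needs a lower bound on the gradient, whose proof is sketched. The sequel [6] uses the same Taylor argument, and we know of no shorter proof in the literature.

Our observation is that the maximum over $m$ in (1) selects one vector which can supply the entire decrease (3) by itself. With the others held fixed, the potential is a constant plus a quadratic form, and it suffices to expand a square. In the next section, we prove (2) and (3) in this way, with better constants. That section is the complete proof. The third section contains two supplements: a direct proof that the particular step of [5] also satisfies (2) and (3), and a proof that the iterates of either step converge geometrically whenever $\delta^2>2\varepsilon$ at the start.

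The frame potential was introduced in [2]. Our descent direction, the form of our step size, and the expansion of the gradient in an eigenbasis all come from [5]. Varying one vector at a time is a standard way to identify the critical points of the potential [1, 2]. It also underlies the interference avoidance algorithms of [8, 9], where the potential is called the total squared correlation. The normalized gradient step for a quadratic form goes back at least to [7]. Our convergence proof follows the usual Łojasiewicz argument for bounding the length of a descent path, which is applied to frame potentials in [3]. Geometric convergence under different hypotheses, including for nearly tight frames with $M$ and $N$ relatively prime, is proved in [6].

## 2. Descent in a single vector

Let $\{e_n\}_{n=1}^N$ be an orthonormal eigenbasis of $S$, with eigenvalues $\{\lambda_n\}_{n=1}^N$. Since $\sum_n\lambda_n=M$ and $\sum_n\lambda_n^2=\varepsilon^2+M^2/N$, every real $\gamma$ satisfies:

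$$\sum_{n=1}^N(\lambda_n-\gamma)^2=\varepsilon^2+N\bigl(\gamma-\tfrac MN\bigr)^2. \tag{4}$$

In particular, $\varepsilon=\|S-\frac MN\mathrm{I}\|_{\mathrm{HS}}$. Taking $B=M$ in the following result gives (2) and (3).

**Theorem 1.** *For any $\{f_m\}_{m=1}^M\in\mathbb{S}_N^M$ with upper frame bound $B$, one may change a single vector to obtain $\{\tilde f_m\}_{m=1}^M\in\mathbb{S}_N^M$ such that:*

$$\sum_{m=1}^M\|\tilde f_m-f_m\|^2\leq\frac{\varepsilon^2}{16B^2},\qquad \tilde\varepsilon^2\leq\Bigl(1-\frac{\delta^2}{2B}\Bigr)\varepsilon^2.$$

*Proof.* By (1), some $f=f_j$ satisfies $|\langle f,e_n\rangle|\geq\delta$ for all $n$. Let $\gamma:=\langle Sf,f\rangle$ and $g:=Sf-\gamma f$. Then (4) gives:

$$\|g\|^2=\sum_{n=1}^N(\lambda_n-\gamma)^2|\langle f,e_n\rangle|^2\geq\delta^2\varepsilon^2. \tag{5}$$

Also, $g$ is the orthogonal projection onto $f^\perp$ of both $Sf$ and $(S-\frac MN\mathrm{I})f$, and so

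$$\|g\|\leq B,\qquad\|g\|\leq\varepsilon. \tag{6}$$

Let $t:=1/(4B)$ and $h:=f-tg$, and replace $f$ with $\tilde f:=h/\|h\|$. Here $\langle h,f\rangle=1$, and $\|h\|^2=1+t^2\|g\|^2$ lies in $[1,\frac{17}{16}]$. Thus,

$$\|\tilde f-f\|^2=\frac{2(\|h\|-1)}{\|h\|}\leq\|h\|^2-1=t^2\|g\|^2, \tag{7}$$

which by (6) proves the first claim.

The replacement changes the frame potential by $2Q(\tilde f)-2Q(f)$, where

$$Q(x):=\sum_{m\neq j}|\langle x,f_m\rangle|^2=\langle Sx,x\rangle-|\langle x,f\rangle|^2.$$

Since $\langle Sf,g\rangle=\|g\|^2$ and $tB=\frac14$, we have:

$$Q(h)=Q(f)-2t\|g\|^2+t^2\langle Sg,g\rangle\leq Q(f)-\tfrac74t\|g\|^2.$$

As $Q(f)\geq0$ and $1\leq\|h\|^2\leq\frac74$, dividing by $\|h\|^2$ gives $Q(\tilde f)\leq Q(f)-t\|g\|^2$. That is,

$$\tilde\varepsilon^2\leq\varepsilon^2-2t\|g\|^2, \tag{8}$$

which by (5) proves the second claim. ☐

Note that the best upper frame bound $B=\max_n\lambda_n$ is at least $1$ and at least $M/N$, so that $B^2\geq M/N$. Hence (2) holds for this choice as well. Since this $B$ is at most $M/N+\varepsilon$, the decrease guaranteed for a nearly tight frame is about $N$ times that in (3).

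## 3. Descent in all vectors, and convergence

Although (2) and (3) only call for some nearby sequence, the one intended in [5] is obtained by a gradient step in every vector. To be precise, let

$$\gamma_m:=\langle Sf_m,f_m\rangle,\qquad g_m:=Sf_m-\gamma_mf_m,\qquad t:=\tfrac1{4M},\qquad\theta_m:=t\|g_m\|,$$

and define

$$\tilde f_m:=\cos(\theta_m)f_m-\sin(\theta_m)\,g_m/\|g_m\|, \tag{9}$$

with $\tilde f_m:=f_m$ if $g_m=0$. This step may also be analyzed by expanding squares.

**Theorem 2.** *For any $\{f_m\}_{m=1}^M\in\mathbb{S}_N^M$, let $\Gamma:=(\sum_m\|g_m\|^2)^{1/2}$. Then the unit vectors (9) satisfy:*

$$\sum_{m=1}^M\|\tilde f_m-f_m\|^2\leq t^2\Gamma^2,\qquad\tilde\varepsilon^2\leq\varepsilon^2-2t\Gamma^2. \tag{10}$$

*Moreover, $\delta\varepsilon\leq\Gamma\leq\sqrt M\varepsilon$, and so they satisfy (2) and (3).*

*Proof.* The bounds on $\Gamma$ follow since (5) holds for at least one $g_m$, while (6) holds for every $g_m$, with $B=M$. In particular, $\theta_m\leq\frac14$, and so $\sin\theta_m\geq\frac34\theta_m$. The chord $d_m:=\tilde f_m-f_m$ has length at most $\theta_m$, which gives the first part of (10).

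Next, as $(S-\gamma_m\mathrm{I})f_m=g_m$ is orthogonal to $f_m$ and has norm $4M\theta_m$,

$$\begin{aligned}
\langle S\tilde f_m,\tilde f_m\rangle-\gamma_m
&=\bigl\langle(S-\gamma_m\mathrm{I})(f_m+d_m),f_m+d_m\bigr\rangle\\
&=2\mathrm{Re}\langle g_m,d_m\rangle+\langle(S-\gamma_m\mathrm{I})d_m,d_m\rangle\\
&\leq-8M\theta_m\sin\theta_m+M\theta_m^2\\
&\leq-5M\theta_m^2.
\end{aligned}$$

Let $\tilde S$ be the new frame operator. Since $\|\tilde f_m\tilde f_m^*-f_mf_m^*\|_{\mathrm{HS}}^2=2-2\cos^2\theta_m\leq2\theta_m^2$, the triangle and Cauchy–Schwarz inequalities give $\|\tilde S-S\|_{\mathrm{HS}}^2\leq2M\sum_m\theta_m^2$. Therefore,

$$\begin{aligned}
\tilde\varepsilon^2-\varepsilon^2
&=\mathrm{Tr}(\tilde S^2)-\mathrm{Tr}(S^2)\\
&=2\sum_{m=1}^M\bigl(\langle S\tilde f_m,\tilde f_m\rangle-\gamma_m\bigr)+\|\tilde S-S\|_{\mathrm{HS}}^2\\
&\leq-8M\sum_{m=1}^M\theta_m^2=-2t\Gamma^2.\qquad\text{☐}
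\end{aligned}$$

To iterate (3), one needs $\delta$ to stay away from zero, an issue which is left open in [5]. The next result gives a sufficient condition that involves only the initial sequence. Distances in $\mathbb{S}_N^M$ are measured by $(\sum_m\|\tilde f_m-f_m\|^2)^{1/2}$.

**Corollary 3.** *Starting from any member of $\mathbb{S}_N^M$, repeatedly apply either the step of Theorem 1 with $B=M$ or the step (9). Let $\varepsilon_k$ and $\delta_k$ be the values of $\varepsilon$ and $\delta$ after $k$ steps. If $\delta_k\geq\eta>0$ for all $k$, then the iterates converge to a unit norm tight frame, and the $k$th iterate lies within*

$$\frac{\varepsilon_0}{\eta}\Bigl(1-\frac{\eta^2}{2M}\Bigr)^{k/2}$$

*of the limit. This hypothesis holds with $\eta=(\delta_0^2-2\varepsilon_0)^{1/2}$ whenever $\delta_0^2>2\varepsilon_0$.*

*Proof.* Let $r_k$ be the distance from the $k$th iterate to the next. Either step satisfies (10) for some $\Gamma\geq\delta_k\varepsilon_k$; for that of Theorem 1, take $\Gamma=\|g\|$ in (5), (7) and (8). Thus,

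$$2\varepsilon_k(\varepsilon_k-\varepsilon_{k+1})\geq\varepsilon_k^2-\varepsilon_{k+1}^2\geq2t\Gamma^2\geq2\delta_k\varepsilon_kr_k.$$

If $\varepsilon_k=0$, then nothing moves. So in every case,

$$\delta_kr_k\leq\varepsilon_k-\varepsilon_{k+1}. \tag{11}$$

If all $\delta_k\geq\eta$, then (11) gives $\sum_{i\geq k}r_i\leq\varepsilon_k/\eta$, while (3) gives $\varepsilon_k^2\leq(1-\frac{\eta^2}{2M})^k\varepsilon_0^2$. Hence the iterates converge at the stated rate, and by continuity, their limit has $\varepsilon=0$.

For the last claim, a step changes each $|\langle f_m,e_n\rangle|$ in (1) by at most $r_k$, and so $\delta_k-\delta_{k+1}\leq r_k$. By (11),

$$\delta_k^2-\delta_{k+1}^2\leq2\delta_k(\delta_k-\delta_{k+1})\leq2\delta_kr_k\leq2(\varepsilon_k-\varepsilon_{k+1}).$$

That is, $\delta_k^2-2\varepsilon_k$ is nondecreasing, and so $\delta_k^2\geq\delta_0^2-2\varepsilon_0$ for all $k$. ☐

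The condition $\delta_0^2>2\varepsilon_0$ holds in a neighborhood of every unit norm tight frame with $\delta>0$. For instance, $\delta>0$ when $M>N(N-1)$ and every $N$ of the vectors are linearly independent: the infimum in (1) is attained by compactness, and $N$ hyperplanes then contain at most $N(N-1)$ of the vectors. When $\delta=0$, the bound (3) guarantees no strict decrease, and we make no claim of convergence.
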